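\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Jh}{\hat{\mathcal{J}}_N}
\newcommand{\Sa}{\mathcal{S}}
\newcommand{\VN}{\mathcal{V}_N}
\newcommand{\G}{\mathcal{G}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\normF}[1]{\|#1\|_{\mathrm F}}
\newcommand{\normL}[1]{\|#1\|_{\mathcal{L}_2}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}

\begin{document}
\title{Polynomial Chaos LQR Beyond Small Uncertainty:\\ A Sharp $\log N/N$ Bound on Closed-Loop Instability}
\author{Claude}
\date{Autonomous unpublished manuscript}
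\maketitle

\begin{abstract}
Polynomial chaos replaces a linear system with random parameters by a deterministic surrogate of order $N$. For one uniform parameter and small uncertainty, the linear quadratic regulator (LQR) cost of the surrogate is known to be accurate to $O(N^{-p})$ for every $p$. This paper determines how much stability the surrogate cost certifies when the uncertainty is not small. For analytic plants, and for distributions on a convex body that give polynomially large mass to small balls, every gain of bounded surrogate cost has worst-case spectral abscissa at most $O(\log N/N)$. This rate is optimal. For a two-state plant that is affine in two parameters distributed on a disc, the gains that optimize the total-degree surrogate have abscissa at least $(1-o(1))\log N/N$. Their true cost is infinite at all large orders, and the optimal cost is underestimated by $(1/6+o(1))\log N/N$. For a second plant, with $d\ge5$ independent uniform parameters, total-degree and tensor-product Legendre surrogates with $M$ basis functions have abscissa and optimal-cost error $\Omega(M^{-1/d})$, whereas $M$ Monte Carlo samples give $O(M^{-2/d})$ in probability. In both plants the true optimum lies on the boundary of the set of robustly stabilizing gains.
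\end{abstract}

\section{Introduction}
\IEEEPARstart{P}{olynomial} chaos theory (PCT) turns a linear system with random time-invariant parameters into a larger deterministic system, by projecting the state onto polynomials of order $N$ in the parameters. A linear quadratic regulator (LQR) can then be designed on this surrogate \cite{Fisher}. Cui and Braatz \cite{CuiBraatz} carry out the design by gradient descent on the gain, and they bound the error of the surrogate. For one uniform parameter, and an uncertainty so small that a nominal Lyapunov function serves every realization, the surrogate cost is within $O(N^{-p})$ of the expected cost for every $p$ \cite[Thm.~2]{CuiBraatz}. They infer that PCT is more sample-efficient than Monte Carlo (MC) domain randomization \cite[Rem.~2]{CuiBraatz}. The global guarantees for domain randomization in \cite{Fujinami,NguyenLe} also assume small uncertainty. Probabilistic design is most attractive, however, when the uncertainty is large, and the gain at which accuracy matters is the one that the optimizer selects.

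Truncation is known to affect stability in both directions. A stable plant can have unstable Galerkin projections \cite{Sonday,Pulch}. Conversely, a controller designed on a truncated model can destabilize the plant. Wan \emph{et al.} \cite{Wan1,Wan2} treat the truncation error as a norm-bounded uncertainty, as a cheaper alternative to raising the order. Evangelisti and Pfifer \cite{Evangelisti} recommend sampling methods, such as Gaussian quadrature, over Galerkin projection for stability analysis and norm computation. To our knowledge, it has not been determined how fast the instability of an optimized gain must vanish as the order grows.

This paper finds that rate. The surrogate is accurate for a time proportional to $N$, and afterwards it can dissipate a mode that the plant does not dissipate. An optimizer can exploit this by saving control effort and accepting an instability that is too slow to be charged within that time. The contributions are as follows.
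\begin{itemize}
\item For analytic plants and regular distributions (Assumption~\ref{ass:reg}), a bounded surrogate cost implies a worst-case spectral abscissa of at most $O(\log N/N)$. If the input matrix has a constant right inverse, the optimal cost is underestimated by at most $O(\log N/N)$ (Theorem~\ref{thm:upper}).
\item Both rates are attained by the total-degree surrogate of an affine two-state plant with two parameters on a disc. Its optimal gains have infinite true cost at all large orders (Theorem~\ref{thm:disc}).
\item For a plant with $d\ge5$ independent uniform parameters, the standard Legendre surrogates have errors $\Omega(1/N)$. To reach a tolerance $\varepsilon$ they need $\Omega(\varepsilon^{-d})$ basis functions, while $O(\varepsilon^{-d/2})$ MC samples suffice at any fixed confidence (Theorem~\ref{thm:cube}).
\end{itemize}
The examples have several parameters and large uncertainty, and their optimum lies on the boundary of the admissible set. They do not contradict the theorems of \cite{CuiBraatz}, but limit how far those theorems can be extended.

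Section~\ref{sec:prelim} states the problem. Section~\ref{sec:upper} proves the upper bound and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:hyp} examines two of the hypotheses, and Section~\ref{sec:concl} concludes.

\section{Preliminaries and Problem Statement}\label{sec:prelim}
\subsection{Notations}
The Euclidean and spectral norms are written $\norm{\cdot}$, and the Frobenius norm $\normF{\cdot}$. The random parameter $\xi\in\R^d$ has compact support $\Xi$. For a scalar or matrix function $X$ of $\xi$, let $\norm{X}_\infty=\max_{\Xi}\norm{X(\xi)}$ and $\normL{X}^2=\E\normF{X}^2$, with inner product $\ip{X}{Y}=\E\Tr(X^*Y)$. Logarithms are natural. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the problem data and on fixed numbers such as $h$, $p$, $\theta$, but not on the order $N$, the gain, or the trial space.

\subsection{LQR with Probabilistic Parameters}
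Consider $\dot x=A(\xi)x+B(\xi)u$ with $x\in\R^{n_x}$, feedback $u=-Kx$, and weights $Q,R\succ0$. Put
\[
A_c(K,\xi)=A(\xi)-B(\xi)K,\qquad \Phi(t)=e^{tA_c(K,\xi)},\qquad W(K)=Q+K^\top RK .
\]
For an initial state with distribution $\mathcal N(0,I)$, the expected cost on $[0,T]$ and the discounted cost are
\[
\J_T(K)=\int_0^T\normL{W^{1/2}\Phi(t)}^2\,\de t,\qquad
\J^{\delta}(K)=\int_0^\infty e^{-2\delta t}\normL{W^{1/2}\Phi(t)}^2\,\de t .
\]
The true cost is $\J=\J_\infty$. The worst-case spectral abscissa is
\[
\alpha(K)=\max_{\xi\in\Xi}\ \max\{\re\lambda:\lambda\text{ is an eigenvalue of }A_c(K,\xi)\}.
\]
The admissible set is $\Sa=\{K:\alpha(K)<0\}$, and $\J^*=\inf_{\Sa}\J$. By compactness, $\Sa$ is the set of uniformly exponentially stabilizing gains used in \cite{CuiBraatz}. If $\alpha(K)>0$, the closed loop is unstable with positive probability and $\J(K)=\infty$.

The following assumption places no limit on the size of the uncertainty.

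\begin{assum}\label{ass:reg}
The set $\Xi$ is compact and convex with nonempty interior. There are $c_0,m>0$ such that $\mathbb P(\norm{\xi-\zeta}\le r)\ge c_0r^m$ for all $\zeta\in\Xi$ and $r\in(0,1]$. The matrices $A$ and $B$ are real analytic on a neighborhood of $\Xi$.
\end{assum}

\subsection{The Polynomial Chaos Surrogate}
A \emph{trial space of order $N$} is a finite-dimensional space $\VN$ of real polynomials that contains all polynomials of total degree at most $N$. The smallest one is the total-degree space. Let $\Pi$ be the $\mathcal L_2$-orthogonal projection onto $\VN$, applied entrywise. The surrogate is
\begin{equation}\label{eq:sur}
\tfrac{\de}{\de t}\hat\Phi=\Pi(A_c\hat\Phi),\qquad \hat\Phi(0)=I .
\end{equation}
In an orthonormal basis $\phi$ of $\VN$, this is the lifted system of \cite{CuiBraatz}, with state matrix
\[
\E[\phi\phi^\top\otimes A]-\E[\phi\phi^\top\otimes B](I\otimes K).
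\]
If this matrix is Hurwitz, let $\Jh(K)=\int_0^\infty\normL{W^{1/2}\hat\Phi(t)}^2\de t$. Otherwise let $\Jh(K)=\infty$. Write $\Jh^*=\inf_K\Jh(K)$.

\begin{defn}
A sequence of gains $K_N$ is \emph{surrogate-optimal} if $\Jh(K_N)\le\Jh^*+o(1/N)$.
\end{defn}

Exact minimizers, when they exist, form such a sequence. The problem is to find how large $\alpha(K_N)$ and $\J^*-\Jh^*$ can be.

\section{Stability Certified by the Surrogate Cost}\label{sec:upper}
The next theorem shows that one side of the $O(N^{-p})$ estimate survives for uncertainty of any size, provided that the true cost is discounted at a rate of order $\log N/N$.

\begin{thm}\label{thm:upper}
Let Assumption~\ref{ass:reg} hold and fix $h,p>0$. There is a constant $C_0$ such that the following holds with $\delta_N=C_0\log N/N$, for every $N\ge2$, every trial space of order $N$, and every $K$ with $\Jh(K)\le h$.
\begin{enumerate}
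\item[(a)] $\alpha(K)<\delta_N$ and $\J^{\delta_N}(K)\le\Jh(K)+CN^{-p}$.
\item[(b)] If $B(\xi)K_B=I$ on $\Xi$ for a constant matrix $K_B$, then $K+\delta_NK_B\in\Sa$ and
\[
\J(K+\delta_NK_B)\le\Jh(K)+C\log N/N .
\]
\end{enumerate}
In particular, $\J^*-\Jh^*\le C\log N/N$ whenever such a $K_B$ exists.
\end{thm}

\begin{proof}
\emph{Step 1: Polynomial growth on a horizon proportional to $N$.}
Let $T=\tau N$, with $\tau$ from Lemma~\ref{lm:sublevel}. For $t\le T$, that lemma gives a polynomial matrix $\Psi(t)$ of total degree at most $N$ with $\norm{\Phi(t)-\Psi(t)}_\infty\le1$ and $\normL{\Psi(t)}\le C$. Lemma~\ref{lm:nik}, applied to each entry, yields $\norm{\Phi(t)}_\infty\le CN^m$. Since $N\ge2$, this is at most $N^b$ for a constant $b>0$.

\emph{Step 2: Extension to all times.}
By the semigroup property,
\[
\norm{\Phi(t)}_\infty\le N^{b\lceil t/T\rceil}\le N^{2bt/T},\qquad t\ge T .
\]
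Hence $\alpha(K)\le 2b\log N/T$. Take $C_0=(2b+p+1)/\tau$. Then $\alpha(K)<\delta_N$, and
\[
\int_T^\infty e^{-2\delta_Nt}\norm{\Phi(t)}_\infty^2\,\de t\le\int_T^\infty N^{-2(p+1)t/T}\,\de t\le CN^{-p}.
\]
Lemma~\ref{lm:sublevel} bounds $\norm{K}$ and gives $\J_T(K)\le\Jh(K)+Ce^{-cN}$. This proves (a).

\emph{Step 3: Shifting the gain.}
We have $A_c(K+\delta_NK_B,\xi)=A_c(K,\xi)-\delta_NI$. Since $K$ and $\delta_N$ are bounded and $W\succeq Q\succ0$, we also have $W(K+\delta_NK_B)\preceq(1+C\delta_N)W(K)$. The shifted gain is therefore admissible, and its cost is at most $(1+C\delta_N)\J^{\delta_N}(K)$. This proves (b).

For the last claim, $\J^*$ is finite because $kK_B\in\Sa$ for large $k$. If $\Jh^*<\J^*$, apply (b) with $h=\J^*$ and take the infimum over $K$.
\end{proof}

\section{Lower Bounds for Surrogate-Optimal Gains}\label{sec:lower}
\subsection{A Family of Uncertain Oscillators}
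Both lower bounds use a plant with uncertain damping and frequency:
\begin{equation}\label{eq:osc}
A(\xi)=\begin{bmatrix}1-V(\xi)&-\omega(\xi)\\ \omega(\xi)&1-V(\xi)\end{bmatrix},\qquad B=Q=R=I_2 .
\end{equation}
The gain ranges over all of $\R^{2\times2}$. Define
\[
k=\tfrac12\Tr K,\qquad D(K)=\sqrt{\det(I+K^\top K)},\qquad F(t)=\E e^{-2tV},\qquad
\beta(T)=4\int_0^Tt\,\E[(V-1)e^{-2tV}]\,\de t .
\]
If $V>0$ almost surely and $\E V^{-2}<\infty$, then
\begin{equation}\label{eq:mom}
\int_0^\infty F\,\de t=\tfrac12\E V^{-1},\qquad \int_0^\infty tF\,\de t=\tfrac14\E V^{-2},\qquad
\beta:=\beta(\infty)=\E V^{-1}-\E V^{-2}.
\end{equation}

The first lemma compares an arbitrary gain with a multiple of the identity. It will also be used for empirical distributions.

\begin{lem}\label{lm:det}
Let $\xi$ have any compactly supported distribution with $V>0$ almost surely and $\E V^{-2}<\infty$. For $k>0$ and $T\in(0,\infty]$,
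\begin{align}
\J_T(K)&\ge 2D(K)\int_0^Te^{2(1-k)t}F(t)\,\de t\label{eq:det}\\
&\ge 4\int_0^{kT}F(t)\,\de t-2\Big(\frac1k-1\Big)\beta(kT),\label{eq:tan}
\end{align}
with equality in \eqref{eq:det} for $K=kI$. Moreover, $D(K)\ge2k$. If $k\le1$, then $D(K)\ge1+k^2$, with equality only for $K=kI$.
\end{lem}

\begin{proof}
Every $2\times2$ matrix satisfies $\normF{X}^2\ge2|\det X|$, with equality for multiples of rotations. Take $X=W^{1/2}\Phi(t)$ and use $\det\Phi(t)=e^{2(1-k-V)t}$ to obtain \eqref{eq:det}.

The singular values $\sigma_1,\sigma_2$ of $K$ satisfy
\begin{equation}\label{eq:sv}
D(K)^2=(\sigma_1+\sigma_2)^2+(1-\sigma_1\sigma_2)^2,\qquad \sigma_1+\sigma_2\ge2k .
\end{equation}
Hence $D(K)\ge2k$. Put $\epsilon=1/k-1$. Rescaling time by $k$ and using $e^x\ge1+x$ gives
\[
4k\int_0^Te^{2(1-k-V)t}\de t=4\int_0^{kT}e^{-2tV}e^{2\epsilon(1-V)t}\de t\ge4\int_0^{kT}e^{-2tV}\big(1+2\epsilon(1-V)t\big)\de t .
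\]
Taking expectations proves \eqref{eq:tan}.

Now let $k\le1$ and $\sigma=(\sigma_1+\sigma_2)/2\ge k$. If $\sigma>1$, then $D(K)>2\ge1+k^2$. If $\sigma\le1$, then $\sigma_1\sigma_2\le\sigma^2\le1$, so \eqref{eq:sv} gives $D(K)\ge1+\sigma^2\ge1+k^2$. Equality forces $\sigma_1=\sigma_2=k$, and then $\normF{K-kI}^2=\sigma_1^2+\sigma_2^2-2k^2=0$.
\end{proof}

\begin{assum}\label{ass:osc}
In \eqref{eq:osc}, $\min_\Xi V=0$, $F(t)\le C(1+t)^{-5/2}$, and $\beta>0$.
\end{assum}

The decay of $F$ implies $V>0$ almost surely and $\E V^{-2}<\infty$. The next lemma shows that the surrogate can undercut the true optimum by order $1/N$ only at destabilizing gains.

\begin{lem}\label{lm:red}
Under Assumptions~\ref{ass:reg} and~\ref{ass:osc}, $\J^*=\J(I)=2\E V^{-1}=\min_K\J(K)$. Suppose that $\Delta_N:=\J^*-\Jh(K_N)\ge c/N$ for all large $N$, and let $k_N=\frac12\Tr K_N$. Then $K_N\to I$ and
\begin{equation}\label{eq:red}
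\alpha(K_N)\ge1-k_N\ge(1-o(1))\frac{\Delta_N}{2\beta}.
\end{equation}
\end{lem}

\begin{proof}
At a zero of $V$, the trace of $A_c$ is $2(1-k)$. Hence $\alpha(K)\ge1-k$, with equality for $K=kI$. If $k<1$, then $\J(K)=\infty$. If $k\ge1$, then \eqref{eq:tan} with $T=\infty$ gives $\J(K)\ge2\E V^{-1}=\J(I)$. For $k>1$ the gain $kI$ is admissible, and $\J(kI)=(1+k^2)\E(k-1+V)^{-1}$ tends to $\J(I)$ as $k\downarrow1$. This proves the first claim.

By Theorem~\ref{thm:upper}, $k_N\ge1-C\log N/N$. Combine Lemma~\ref{lm:sublevel} with \eqref{eq:tan} at $T=\tau N$, and use $\int_{k_NT}^\infty F\,\de t=O(N^{-3/2})$. The result is
\[
2\Big(\frac1{k_N}-1\Big)(\beta+o(1))\ge\Delta_N-O(N^{-3/2}).
\]
Thus $k_N<1$ for large $N$, $k_N\to1$, and \eqref{eq:red} holds.

Since $k_N<1$, inequality \eqref{eq:det} gives $\J^*+o(1)\ge\J_T(K_N)\ge D(K_N)(\J^*/2-o(1))$. Therefore $\limsup D(K_N)\le2$. By \eqref{eq:sv}, $\sigma_1+\sigma_2\to2$ and $\sigma_1\sigma_2\to1$. It follows that $\normF{K_N-I}^2=\sigma_1^2+\sigma_2^2-4k_N+2\to0$.
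\end{proof}

For $K=kI$, identify $\R^2$ with $\mathbb C$. The lifted system becomes the scalar equation
\begin{equation}\label{eq:cx}
\dot y=\Pi\big((1-k-V+i\omega)y\big)
\end{equation}
on the complexification of $\VN$. The columns of $\hat\Phi$ correspond to $y$ and $iy$, where $y(0)=1$. When \eqref{eq:cx} is asymptotically stable, it follows that
\begin{equation}\label{eq:cxcost}
\Jh(kI)=2(1+k^2)\int_0^\infty\normL{y(t)}^2\,\de t .
\end{equation}

\subsection{Optimality of the Rate $\log N/N$}
The following theorem matches both rates in Theorem~\ref{thm:upper}.

\begin{thm}\label{thm:disc}
Let $\xi$ have density $\frac2\pi(1-\norm{\xi}^2)$ on the unit disc of $\R^2$, let
\[
A(\xi)=\begin{bmatrix}4\xi_1-3&-4\xi_2\\4\xi_2&4\xi_1-3\end{bmatrix},\qquad B=Q=R=I_2,
\]
and let $\VN$ be the total-degree space.
\begin{enumerate}
\item[(a)] $\J^*=\frac23$ and $\J^*-\Jh^*=\big(\frac16+o(1)\big)\frac{\log N}{N}$.
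\item[(b)] Every surrogate-optimal sequence satisfies $\alpha(K_N)\ge(1-o(1))\frac{\log N}{N}$. In particular, $\J(K_N)=\infty$ for all large $N$.
\item[(c)] For every $N\ge0$, if gradient descent on $\Jh$ starts at a multiple of $I$ and converges to a stationary point, then that point has infinite true cost.
\end{enumerate}
\end{thm}

\begin{proof}
This is \eqref{eq:osc} with $V=4(1-\xi_1)$ and $\omega=4\xi_2$. Assumption~\ref{ass:reg} holds with $m=3$. The density of $\xi_1$ is $\frac8{3\pi}(1-\xi_1^2)^{3/2}$. Therefore
\begin{equation}\label{eq:discmom}
c(1+t)^{-5/2}\le F(t)\le C(1+t)^{-5/2},\qquad \E(1-\xi_1)^{-1}=\tfrac43,\qquad \E(1-\xi_1)^{-2}=4 .
\end{equation}
So Assumption~\ref{ass:osc} holds with $\beta=\frac13-\frac14=\frac1{12}$, and $\J^*=\frac23$.

\emph{Step 1: The surrogate cost at $kI$.}
Put $z=\xi_1+i\xi_2$. Equation \eqref{eq:cx} reads $\dot y=4\Pi(zy)-(k+3)y$. The complex trial space is spanned by the monomials $z^a\bar z^b$ with $a+b\le N$. Since the distribution is rotation invariant, monomials with different angular frequencies $a-b$ are orthogonal, and $\Pi$ preserves the frequency. Multiplication by $z$ raises the frequency by one, and the trial space contains only frequencies in $[-N,N]$. Hence $y\mapsto\Pi(zy)$ is nilpotent and $\Pi z^{N+1}=0$. The surrogate is thus Hurwitz for every $k>-3$, and
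\[
y(t)=e^{-(k+3)t}\sum_{n=0}^N\frac{(4tz)^n}{n!}.
\]
The terms are orthogonal. Integrating in \eqref{eq:cxcost} gives
\begin{equation}\label{eq:series}
\Jh(kI)=\frac{1+k^2}{4}\sum_{n=0}^N\mu_nq^{2n+1},\qquad q=\frac4{k+3},\qquad
\mu_n=4^{-n}\binom{2n}{n}\E|z|^{2n}=\E\xi_1^{2n}.
\end{equation}
Since $\E|z|^{2n}=2/((n+1)(n+2))$, we have $\mu_n\le C(n+1)^{-5/2}$. By \eqref{eq:discmom} and the symmetry of $\xi_1$,
\begin{equation}\label{eq:sums}
\sum_{n\ge0}\mu_n=\tfrac43,\qquad\sum_{n\ge0}(2n+1)\mu_n=4 .
\end{equation}

\emph{Step 2: A destabilizing gain of low surrogate cost.}
Take $k=1-\delta$ with $\delta=\log N/N$, and put $x_n=(2n+1)\log q$. Then $\log q=\delta/4+O(\delta^2)$ and $x_N=\frac12\log N+o(1)$. By \eqref{eq:sums},
\[
\sum_{n\le N}\mu_n(1+x_n)=\tfrac43+\delta+o(\delta).
\]
For the remainder, use $0\le e^x-1-x\le\min\{x^2,1\}e^x$ for $x\ge0$. The indices $n\le N/2$ contribute at most
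\[
CN^{1/4}\sum_{n\ge0}\mu_n\min\{x_n^2,1\}\le CN^{1/4}\delta^{3/2}=o(\delta).
\]
The indices $N/2<n\le N$ contribute at most $CN^{-5/2}e^{x_N}/\delta\le C/(N\log N)=o(\delta)$. Hence
\begin{equation}\label{eq:discup}
\Jh^*\le\frac{2-2\delta+\delta^2}{4}\Big(\frac43+\delta+o(\delta)\Big)=\frac23-\frac\delta6+o(\delta).
\end{equation}
Lemma~\ref{lm:red}, with $2\beta=\frac16$, now proves (b).

\emph{Step 3: No matrix gain does better.}
Let $K_N$ be surrogate-optimal and put $\epsilon_N=1-k_N$, which is positive for large $N$. By \eqref{eq:red} and \eqref{eq:discup}, part (a) follows once we show $\epsilon_N\le(1+o(1))\log N/N$.

Fix $\theta\in(0,1)$ and let $T=\theta N/4$. Write $A_c+4I=(I-K_N)+(A+3I)$. The first term is constant, and the second has degree one and norm at most $4$. Apply Lemma~\ref{lm:horizon} to $A_c+4I$ with $\rho=1/\theta$. The shift multiplies both $\Phi$ and $\hat\Phi$ by $e^{4t}$. Since $K_N\to I$, for $t\le T$ we get
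\[
\normL{\Phi(t)-\hat\Phi(t)}\le2\sqrt2\,\theta^Ne^{(4/\theta-4+\norm{K_N-I})t}\le2\sqrt2\,e^{N(\log\theta+1-\theta+o(1))}.
\]
This is exponentially small, because $\log\theta+1-\theta<0$. Thus $\J_T(K_N)\le\Jh(K_N)+Ce^{-cN}\le\J^*$ for large $N$. By \eqref{eq:det} and $D(K_N)\ge2k_N$,
\[
4\int_0^T(e^{2\epsilon_Nt}-1)F(t)\,\de t\le\frac{\J^*}{1-\epsilon_N}-4\int_0^TF(t)\,\de t\le C\frac{\log N}{N},
\]
where the last step uses $\epsilon_N\le C\log N/N$ from Theorem~\ref{thm:upper}. By \eqref{eq:discmom}, the part of the left side over $[\theta T,T]$ is at least $cN^{-3/2}(e^{\theta^2\epsilon_NN/2}-1)$. Therefore $e^{\theta^2\epsilon_NN/2}\le CN^{1/2}\log N$, that is, $\epsilon_N\le(\theta^{-2}+o(1))\log N/N$. Letting $\theta\uparrow1$ proves (a).

\emph{Step 4: Gradient descent.}
For orthogonal $U$, we have $UA(\xi)U^\top=A(\xi_1,\pm\xi_2)$. The distribution and the trial space are invariant under $\xi_2\mapsto-\xi_2$, so $\Jh(U^\top KU)=\Jh(K)$. The gradient at $kI$ thus commutes with every $U$ and is a multiple of $I$. All iterates are then multiples of $I$, and it suffices to exclude stationary points with $k\ge1$. By \eqref{eq:series},
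\[
\frac{\de}{\de k}\log\Jh(kI)=\frac{2k}{1+k^2}-\frac{1+2\bar n}{k+3},
\]
where $\bar n$ is the mean of $n\in\{0,\dots,N\}$ under weights proportional to $\mu_nq^{2n}$. This mean is nondecreasing in $q$ and $N$, so \eqref{eq:sums} gives $\bar n\le1$ for $k\ge1$. For $1\le k\le5$ the derivative is positive, since $2k(k+3)>3(1+k^2)$. For $k\ge5$ we have $\bar n\le q^2\sum_nn\mu_n\le\frac13$, and the derivative is again positive. This proves (c).
\end{proof}

\begin{rem}
For this plant, $\J^{\delta}(K_N)=\infty$ and $K_N+\delta I\notin\Sa$ whenever $\delta<\alpha(K_N)$. So $\delta_N$ cannot be replaced by $o(\log N/N)$ in any statement of Theorem~\ref{thm:upper}(a) or (b). Step~1 is an instance of the classical fact that finite sections of a shift are nilpotent \cite{Trefethen}.
\end{rem}

\subsection{Legendre Chaos versus Monte Carlo Sampling}
Now let $\xi$ be uniform on $[-1,1]^d$. Call a trial space of order $N$ \emph{standard} if it is spanned by products of Legendre polynomials whose multi-indices form a downward closed set, and if its degree in $\xi_1$ is at most $N$. The total-degree and tensor-product spaces are standard.

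For comparison, let $\J^{\rm mc}_M$ be the cost $\J$ computed under the empirical distribution of $M$ independent samples of $\xi$, as in \cite{Fujinami}. The abscissa $\alpha$ still refers to all of $\Xi$, and $O_{\mathbb P}$ denotes a bound in probability.

\begin{thm}\label{thm:cube}
Let $d\ge5$, let $\xi$ be uniform on $[-1,1]^d$, and consider \eqref{eq:osc} with $V=3\norm{\xi}^2$ and $\omega=\xi_1+\dots+\xi_d$.
\begin{enumerate}
\item[(a)] There is $c=c(d)>0$ such that, for any standard trial spaces, any surrogate-optimal sequence, and all large $N$,
\[
\min\{\J^*-\Jh^*,\ \alpha(K_N)\}\ge c/N\ge c\,(d!\,M)^{-1/d},\qquad M=\dim\VN .
\]
\item[(b)] With probability tending to one, $\J^{\rm mc}_M$ has a minimizer. Any minimizer $K^{\rm mc}_M$ satisfies
\[
|\J^*-\J^{\rm mc}_M(K_M^{\rm mc})|+|\alpha(K^{\rm mc}_M)|=O_{\mathbb P}(M^{-2/d}).
\]
\end{enumerate}
\end{thm}

\begin{proof}
Assumption~\ref{ass:reg} holds with $m=d$, and $F(t)\le C(1+t)^{-d/2}$. Write $\xi=r\zeta$ with $r=\max_j|\xi_j|$. Then $r$ has density $d\,r^{d-1}$ on $[0,1]$ and is independent of $\zeta$, and $\norm\zeta>1$ almost surely. Hence
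\[
\E\norm\xi^{-4}=\tfrac d{d-4}\E\norm\zeta^{-4}<\tfrac d{d-4}\E\norm\zeta^{-2}=\tfrac{d-2}{d-4}\E\norm\xi^{-2}\le3\,\E\norm\xi^{-2}.
\]
So $\beta>0$, and Assumption~\ref{ass:osc} holds.

\emph{Step 1: The Legendre surrogate.}
Let $y$ solve \eqref{eq:cx} with $k=1$ and $y(0)=1$. Take $\gamma$ from Lemma~\ref{lm:hypo} and put $\delta=\gamma/(4N)$. By that lemma, the surrogate is Hurwitz at $K=(1-\delta)I$, where its solution is $e^{\delta t}y(t)$.

By Lemma~\ref{lm:horizon} at $K=I$, there is a constant $\tau>0$ such that $\normL{y(t)}^2\le F(t)+Ce^{-cN}$ for $t\le T=\tau N$. For $t\ge T$, Lemma~\ref{lm:hypo} then gives $\normL{y(t)}^2\le CN^{-5/2}e^{-4\delta(t-T)}$. Since $\delta T$ is constant, $e^{2\delta t}\le1+2\delta t+C\delta^2t^2$ on $[0,T]$. Also, $\int_0^Tt^2F\,\de t=O(N^{1/2})$. Using \eqref{eq:mom}, we obtain
\[
\int_0^\infty e^{2\delta t}\normL{y(t)}^2\,\de t\le\tfrac12\E V^{-1}+\tfrac\delta2\E V^{-2}+O(N^{-3/2}).
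\]
By \eqref{eq:cxcost}, $\Jh^*\le\J^*-2\beta\delta+O(N^{-3/2})$. Lemma~\ref{lm:red} and $M\ge N^d/d!$ complete the proof of (a).

\emph{Step 2: Monte Carlo sampling.}
Let $v_M$ be the smallest sampled value of $V$, and let $\beta_M$ be the sample mean of $V^{-1}-V^{-2}$. Since $\mathbb P(V\le v)=cv^{d/2}$ for $0\le v\le3$, we have $v_M=O_{\mathbb P}(M^{-2/d})$. Since $\E V^{-2}<\infty$, we have $\beta_M\to\beta$ almost surely and $\J^{\rm mc}_M(I)=\J^*+O_{\mathbb P}(M^{-1/2})$.

Work on the event that $\beta_M>0$ and $0<v_M<\frac12$, whose probability tends to one. A gain of finite sample cost has $k>1-v_M$, because $\Tr A_c$ must be negative at each sample. Apply Lemma~\ref{lm:det} to the empirical distribution with $T=\infty$. By \eqref{eq:tan},
\[
\J^{\rm mc}_M(I)-4\beta_Mv_M\le\inf_K\J^{\rm mc}_M(K)\le\J^{\rm mc}_M(I),
\]
and every gain with $k>1$ costs more than $I$. For $k\le1$, inequality \eqref{eq:det} gives
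\[
\J^{\rm mc}_M(K)\ge\frac{D(K)}{1+k^2}\J^{\rm mc}_M(kI),
\]
and the factor exceeds one unless $K=kI$. The function $k\mapsto\J^{\rm mc}_M(kI)$ is continuous on $(1-v_M,1]$ and diverges at the left endpoint. A minimizer therefore exists, and each minimizer equals $kI$ with $0\le\alpha(kI)=1-k<v_M$. Since $M^{-1/2}\le M^{-2/d}$, part (b) follows.
\end{proof}

\begin{rem}
For this quadratic plant, the comparison in \cite[Rem.~2]{CuiBraatz} is reversed. The MC gain need not be admissible either, but its instability is asymptotically smaller. The rate $1/N$ is also slower than the familiar $N^{-2}$ with which the extreme Galerkin eigenvalue of a real linear function on a cube converges \cite{deKlerk}. The uncertain frequency is what produces the artificial damping of order $1/N$ in Lemma~\ref{lm:hypo}.
\end{rem}

\section{Role of the Hypotheses}\label{sec:hyp}
The last theorem shows that the examples cannot be reproduced with a single uniform parameter. It also shows that the bound on $\J^*-\Jh^*$ in Theorem~\ref{thm:upper} fails without a condition on $B$.

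\begin{thm}\label{thm:hyp}
(a) Let $\xi$ be uniform on a compact interval, let Assumption~\ref{ass:reg} hold, and fix $h>0$. For all large $N$, every $K$ with $\Jh(K)\le h$ satisfies $\alpha(K)\le-c$ and $\J(K)\le\Jh(K)+Ce^{-cN}$.

(b) Let $\xi$ be uniform on $[-1,1]^2$, let $V=2-\norm\xi^2$, and let
\[
A=\diag(-V,-1),\qquad B=\begin{bmatrix}\xi_1&\xi_2\\-\xi_2&\xi_1\end{bmatrix},\qquad Q=I,\qquad R=rI,\quad r\ge1 .
\]
Then $\sqrt r/14\le\J^*<\infty$, whereas $\Jh^*\le h_0:=\frac12(1+\E V^{-1})<\infty$ for every $N$ and every trial space. For $r>(14h_0)^2$, the gap $\J^*-\Jh^*$ therefore stays bounded away from zero.
\end{thm}

\begin{proof}
(a) Suppose that the first claim fails. By Lemma~\ref{lm:sublevel}, a sequence of counterexamples with $N\to\infty$ has a limit point $K$ with $\alpha(K)\ge0$ and $\J_T(K)\le h$ for every $T$. Hence $\J(K)\le h$. For almost every $\xi$, the matrix $A_c(K,\xi)$ is then Hurwitz, and the solution of $A_c^\top P+PA_c+W=0$ satisfies $\E\Tr P\le h$.

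Choose $\xi_0$ and a unit vector $v$ with $A_c(K,\xi_0)v=\lambda v$ and $\re\lambda\ge0$. Then
\[
\lambda_{\min}(Q)\le-2\re\big(v^*P(\xi)A_c(K,\xi)v\big)\le2\norm{P(\xi)}\,\norm{A_c(K,\xi)-A_c(K,\xi_0)}.
\]
So $\Tr P(\xi)\ge c/|\xi-\xi_0|$, which is not integrable. This contradiction proves $\alpha(K)\le-c$. The gains in question now lie in a compact subset of $\Sa$, on which $\Phi$ decays exponentially and uniformly. Thus $\J-\J_{\tau N}\le Ce^{-cN}$, and Lemma~\ref{lm:sublevel} gives the second claim.

(b) The gain $\diag(\frac14,\frac23)$ is admissible, since
\[
\Tr A_c=-V-1-\tfrac{11}{12}\xi_1<0,\qquad \det A_c=V\big(\tfrac56+\tfrac23\xi_1\big)+\tfrac14\xi_1+\tfrac13>0 .
\]
For any $K=[k_{ij}]\in\Sa$, at each corner of the square we have $\det A_c=2\det K+\xi_1k_{11}+\xi_2k_{21}>0$. Hence
\[
|k_{11}|+|k_{21}|<2\det K\le2\norm K(|k_{11}|+|k_{21}|),
\]
and so $\norm K>\frac12$. Inequality \eqref{eq:gain}, with $\norm A_\infty=2$ and $\norm B_\infty=\sqrt2$, gives $\norm K\le7\J(K)/\sqrt r$. Thus $\J^*\ge\sqrt r/14$.

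At $K=0$ the lifted matrix is symmetric and negative definite. The variational formula for the inverse of $y\mapsto\Pi(Vy)$ gives
\[
\Jh(0)=\tfrac12+\tfrac12\max_{y\in\VN}\E[2y-Vy^2]\le h_0 .
\]
Finally, $\E V^{-1}<\infty$ because $V\ge(1-|\xi_1|)+(1-|\xi_2|)$.
\end{proof}

The gap in (b) is caused by the marginal gain $K=0$, which has finite cost but is separated from $\Sa$. Theorems~\ref{thm:disc} and~\ref{thm:cube} do not depend on how marginal gains are treated, since there $\J^*=\min_K\J(K)$.

\section{Conclusions}\label{sec:concl}
Under Assumption~\ref{ass:reg}, a bounded surrogate cost of order $N$ certifies stability up to a growth rate $O(\log N/N)$, and no smaller order is valid in general. Raising the order need not make the surrogate-optimal gain stabilizing, and the standard Legendre surrogates can converge more slowly than MC sampling. When the input matrix has a constant right inverse, a gain shift of order $\log N/N$ restores admissibility. The upper bounds are one-sided and do not exclude an unstable surrogate for a stable plant. For $d\ge5$ independent uniform parameters, the worst-case abscissa lies between the orders $1/N$ and $\log N/N$. Whether the logarithm occurs in that case remains open.

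\appendices
\section{Supporting Lemmas for Theorem~\ref{thm:upper}}
Let $f$ be analytic near a convex body in $\R^d$. By the Bernstein--Walsh--Siciak theorem \cite{Levenberg}, its best uniform approximation on that body by polynomials of total degree $j$ has an error that decays geometrically in $j$. Taking differences of successive approximants, Assumption~\ref{ass:reg} yields $\rho>1$ and polynomial matrices $A_j,B_j$ of total degree at most $j$ with
\begin{equation}\label{eq:exp}
A=\sum_{j\ge0}A_j,\qquad B=\sum_{j\ge0}B_j,\qquad\sum_{j\ge0}\rho^j\big(\norm{A_j}_\infty+\norm{B_j}_\infty\big)<\infty .
\end{equation}
The first lemma quantifies the known principle that the horizon of validity of PCT grows linearly with the order \cite{WanKarniadakis}. It requires no stability.

\begin{lem}\label{lm:horizon}
Let $A_c=\sum_jX_j$, where $X_j$ has total degree at most $j$, and let $\sum_j\rho^j\norm{X_j}_\infty\le a$ for some $\rho>1$. For each $t\ge0$ there is a polynomial matrix $\Psi(t)$ of total degree at most $N$ such that
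\[
\norm{\Phi(t)-\Psi(t)}_\infty\le\rho^{-N}e^{at},\qquad\normL{\hat\Phi(t)-\Psi(t)}\le\sqrt{n_x}\,\rho^{-N}e^{at}.
\]
\end{lem}

\begin{proof}
Expand $\Phi(t)=\sum_l\frac{t^l}{l!}\sum_{j_1,\dots,j_l}X_{j_1}\cdots X_{j_l}$. By \eqref{eq:sur}, $\hat\Phi(t)$ has the same expansion with $\Pi$ applied after each multiplication. If $j_1+\dots+j_l\le N$, the projections have no effect. Let $\Psi(t)$ be the sum of these common terms. For every other term,
\[
\prod_s\norm{X_{j_s}}_\infty\le\rho^{-N}\prod_s\rho^{j_s}\norm{X_{j_s}}_\infty .
\]
Summing proves both bounds, since $\Pi$ is an $\mathcal L_2$-contraction and $\normL I=\sqrt{n_x}$.
\end{proof}

The next lemma controls the sublevel sets of the surrogate cost uniformly in the order.

\begin{lem}\label{lm:sublevel}
Let Assumption~\ref{ass:reg} hold. If $\Jh(K)\le h$, or if $K\in\Sa$ and $\J(K)\le h$, then
\begin{equation}\label{eq:gain}
\norm K\le\kappa:=2h\bigg(\frac{\norm A_\infty}{\sqrt{\lambda_{\min}(Q)\lambda_{\min}(R)}}+\frac{\norm B_\infty}{\lambda_{\min}(R)}\bigg).
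\end{equation}
Moreover, there is a constant $\tau>0$ such that $\Jh(K)\le h$ implies $\J_{\tau N}(K)\le\Jh(K)+Ce^{-cN}$. In that case, for each $t\le\tau N$ there is a polynomial matrix $\Psi(t)$ of total degree at most $N$ with $\norm{\Phi(t)-\Psi(t)}_\infty\le1$ and $\normL{\Psi(t)}\le C$.
\end{lem}

\begin{proof}
Let $\Jh(K)\le h$, and put $\ell_x=\sqrt{h/\lambda_{\min}(Q)}$ and $\ell_u=\sqrt{h/\lambda_{\min}(R)}$. The norms of $\hat\Phi$ and $K\hat\Phi$ in $\mathcal L_2([0,\infty)\times\Xi)$ are at most $\ell_x$ and $\ell_u$. By \eqref{eq:sur}, the norm of the time derivative $\hat\Phi'$ is at most $\ell=\norm A_\infty\ell_x+\norm B_\infty\ell_u$. Since $\hat\Phi(0)=I$ and $\hat\Phi(t)\to0$,
\[
\normF K^2=-2\int_0^\infty\ip{K\hat\Phi}{K\hat\Phi'}\,\de t\le2\ell_u\ell\norm K,\qquad
\normL{\hat\Phi(t)}^2=-2\int_t^\infty\ip{\hat\Phi}{\hat\Phi'}\,\de s\le2\ell_x\ell .
\]
The first inequality gives \eqref{eq:gain}. The same argument with $\Phi$ covers the case $K\in\Sa$ and $\J(K)\le h$.

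Using \eqref{eq:exp}, apply Lemma~\ref{lm:horizon} with $X_j=A_j-B_jK$ and $a=1+\sum_j\rho^j(\norm{A_j}_\infty+\kappa\norm{B_j}_\infty)$. Let $\tau=\log\rho/(2a)$, so that $\rho^{-N}e^{at}\le\rho^{-N/2}$ for $t\le\tau N$. This gives the claims on $\Psi$. The triangle inequality also gives
\[
\J_{\tau N}(K)^{1/2}\le\Jh(K)^{1/2}+2\sqrt{n_x\tau N\norm W}\,\rho^{-N/2},
\]
and squaring completes the proof.
\end{proof}

The last lemma is a standard inequality of Nikolskii type.

\begin{lem}\label{lm:nik}
Under Assumption~\ref{ass:reg}, every real polynomial $f$ of total degree at most $N$, with $N\ge1$, satisfies $\norm f_\infty\le CN^m\normL f$.
\end{lem}

\begin{proof}
Wilhelmsen's inequality \cite{Wilhelmsen} states that $\norm{\nabla f}_\infty\le4N^2\norm f_\infty/w$, where $w$ is the minimal width of the convex body $\Xi$. Hence $|f|\ge\norm f_\infty/2$ at all points of $\Xi$ within distance $r=\min\{1,w/8\}N^{-2}$ of a maximizer of $|f|$. It follows that $\normL f^2\ge c_0r^m\norm f_\infty^2/4$.
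\end{proof}

\section{Supporting Lemma for Theorem~\ref{thm:cube}}
At $K=I$ the plant has no uniform exponential decay. The following lemma shows that its Legendre surrogate nevertheless decays at a rate of order at least $1/N$. The proof adds a cross term to the energy, as in the hypocoercivity method \cite{Villani}.

\begin{lem}\label{lm:hypo}
For the plant of Theorem~\ref{thm:cube}, there is $\gamma=\gamma(d)>0$ with the following property. For every standard trial space of order $N\ge1$, every solution of $\dot y=\Pi((i\omega-V)y)$ in that space satisfies
\[
\normL{y(t)}^2\le3e^{-\gamma(t-s)/N}\normL{y(s)}^2,\qquad t\ge s .
\]
\end{lem}

\begin{proof}
All norms in this proof are $\mathcal L_2$ norms.

\emph{Step 1: An auxiliary operator.}
Let $\G f=(1-\xi_1^2)\,\partial f/\partial\xi_1-\xi_1f$. Integration by parts shows that $\G$ is skew-symmetric on polynomials. The orthonormal Legendre polynomials in $\xi_1$ satisfy $\xi_1\varphi_n=a_{n+1}\varphi_{n+1}+a_n\varphi_{n-1}$, with $a_0=0$ and $0\le a_n\le1$. Comparing leading coefficients and using skew-symmetry gives
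\[
\G\varphi_n=-(n+1)a_{n+1}\varphi_{n+1}+na_n\varphi_{n-1}.
\]
Hence $\norm{\G f}\le2(n+1)\norm f$ whenever $f$ has degree at most $n$ in $\xi_1$. The index set is downward closed, so only the raising terms of the two recurrences can leave the trial space. Their coefficients differ by a factor of modulus at most $N+1$. Therefore
\begin{equation}\label{eq:leak}
\norm{(I-\Pi)\G y}\le(N+1)\norm{(I-\Pi)(\xi_1y)}\le(N+1)\norm{\xi_1y}.
\end{equation}

\emph{Step 2: The cross term.}
Put $\Gamma=\ip y{Vy}=3\sum_j\norm{\xi_jy}^2$, so that $\frac{\de}{\de t}\norm y^2=-2\Gamma$. The quantity $H=\ip y{i\G y}$ is real, and $|H|\le4N\norm y^2$. Its derivative is
\[
\dot H=2\re\ip{\G y}{\omega y}-2\re\ip{i\G y}{Vy}-2\re\ip{i(I-\Pi)\G y}{(i\omega-V)y}.
\]
Since $\G(\omega y)-\omega\G y=(1-\xi_1^2)y$, the first term equals $-\ip y{(1-\xi_1^2)y}$, which is at most $-\norm y^2+\Gamma$.

For the second term, $\xi_j\G y=\G(\xi_jy)$ when $j\ne1$. When $j=1$, the two sides differ by $(1-\xi_1^2)y$, and $\re\ip{i(1-\xi_1^2)y}{\xi_1y}=0$. The second term thus equals
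\[
-6\sum_j\ip{i\G(\xi_jy)}{\xi_jy}\le4(N+2)\Gamma .
\]
On the cube, $|i\omega-V|^2\le CV$. By \eqref{eq:leak}, the third term is at most $CN\Gamma$. Altogether, $\dot H\le-\norm y^2+C_1N\Gamma$ for some $C_1=C_1(d)\ge8$.

\emph{Step 3: The modified energy.}
Let $\mathcal E=\norm y^2+H/(C_1N)$. Then $\frac12\norm y^2\le\mathcal E\le\frac32\norm y^2$ and
\[
\dot{\mathcal E}\le-\frac{\norm y^2}{C_1N}\le-\frac{2}{3C_1N}\mathcal E .
\]
The lemma follows with $\gamma=2/(3C_1)$.
\end{proof}

\end{document}
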